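# The Optimal Weight of the Weighted $\ell_r-\ell_1$ Minimization for Gaussian Measurements of Equal-Magnitude Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted $\ell_r-\ell_1$ minimization uses the penalty $\|z\|_r^r-\alpha\|z\|_1^r$, customarily with $\alpha\in[0,1]$. We ask which weight $\alpha\ge0$ needs the fewest measurements. We answer this for global minimizers, fixed $r\in(0,1)$, and noiseless Gaussian measurements of a given $k$-sparse signal whose nonzero entries have equal magnitude, as $k\to\infty$ and $n/k\to\infty$. The optimal weight is $\alpha\sim a_*k^{1-r}$, and its sharp threshold is $2c_*k\log(n/k)$ measurements. The constants are determined by an explicit scalar equation. We show that $c_*<1/4$ for every $r$, whereas weights in $[0,1]$ need a constant of at least $c_0>c_*$, with $c_0\to1$ as $r\to1$. The proof rests on a weighted $\ell_r-\ell_1$ null space property with sharp constants, relative to a fixed support. It also gives, for very wide Gaussian matrices, the asymptotically largest weight for which the problem is bounded below.

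**Key words.** Compressed sensing; null space property; weighted $\ell_r-\ell_1$ minimization; Gaussian matrices; sharp threshold.

## 1 Introduction

Let $x\in\mathbb R^n$ be sparse and let $\Phi\in\mathbb R^{m\times n}$ with $m\ll n$. Zhou and Yu [2] proposed to reconstruct $x$ by solving

$$\min_{z\in\mathbb R^n}F_\alpha(z):=\|z\|_r^r-\alpha\|z\|_1^r\quad\text{subject to}\quad\Phi z=\Phi x,\tag{1.1}$$

with $\alpha\in[0,1]$. Sufficient conditions for recovery appear in [2–4]. Huang and Liu [1] showed that all $k$-sparse signals are recovered under the null space property (NSP)

$$\|w_T\|_r^r+\alpha\|w\|_1^r<\|w_{T^c}\|_r^r\qquad(w\in\mathcal N(\Phi)\setminus\{0\},\ |T|\le k),\tag{1.2}$$

and studied stable and robust variants. Condition (1.2) becomes more demanding as $\alpha$ grows. It therefore cannot tell whether the subtracted term saves measurements, or how large $\alpha$ should be.

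Tran and Webster [5] showed that many nonseparable concave penalties are at least as good as $\ell_1$ for uniform recovery. For $\alpha=0$, the number of measurements for uniform recovery is known up to constants [6, 7], and sharp Gaussian thresholds were found in [8] as $m/n\to1$. Sufficient conditions for the related ratio penalties are given in [10]. We know of no earlier determination of the best weight in (1.1). We study it in the following setting.

**Definition 1.1.** The *sparse Gaussian regime* means that $\Phi$ has independent $N(0,1/m)$ entries and

$$L:=\log(n/m)\to\infty,\qquad K:=\frac m{2L}\to\infty .$$

A signal is *flat $k$-sparse* if it has exactly $k$ nonzero entries, all of the same magnitude.

Suppose that $k\to\infty$, $n/k\to\infty$ and $m\sim2ck\log(n/k)$, so that $K\sim ck$. In this normalization the classical threshold of $\ell_1$ minimization is $c=1$ [9]. For a given flat $k$-sparse signal, we find the smallest threshold $c_*$ that the global minimizer of (1.1) can reach with any $\alpha\ge0$. It is reached with $\alpha\sim a_*k^{1-r}$ and with no other limit of $\alpha/k^{1-r}$. Thus the best weight lies far outside $[0,1]$.

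Several tools are borrowed. The greedy choice of columns comes from sparse regression codes [11], and a refined second moment method was used for such codes in [12]. Boosting a second moment bound by concentration is due to Frieze [13]. Our union bound over initial segments follows the idea of the generalized random energy model [14]. Standard facts on Gaussian concentration and singular values are in [15].

Section 2 establishes the sharp null space property and the largest admissible weight. Section 3 determines the optimal weight. The lemmas and the two probabilistic proofs are in the appendix.

**Notations:** Throughout, $r\in(0,1)$ is fixed and
$$s=1-r,\qquad p=2-r .$$
The null space of $\Phi$ is $\mathcal N(\Phi)$. The vector $w_T$ agrees with $w$ on $T$ and vanishes elsewhere. "With high probability" (w.h.p.) means with probability tending to one. We suppress the rounding of block sizes proportional to $K$, which changes the normalized quantities by $o(1)$.

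## 2 Sharp Weighted $\ell_r-\ell_1$ Null Space Property

The extremal null vectors consist of a flat block, a drop by a factor $\theta$, and a decaying tail. We first record their parameters.

**Definition 2.1.** For $\theta\in(0,1)$, let $d>1$ solve $d-\log d=\theta^p-\log\theta^p$, and put

$$\mu=\frac{p^2(\theta^{-s}-1)^2}{4s\,(s\theta^{-p}-p\theta^{-s}+1)},\qquad \beta=p-2s\mu,\qquad u_0=\mu(d-\theta^p),$$

$$\rho^2=\mu d\,\big(1-(1-\mu)d\big),\qquad I_1=u_0+\frac{p^2\theta-\beta\theta^p}{2s},\qquad I_r=u_0+\frac{p\,(p\theta^r-r\beta\theta)}{2rs}.$$

These extend continuously to $\theta=1$, where $d=1$, $\mu=\rho=p/2$, $I_1=p$ and $I_r=p^2(1+r)/(2r)$.

Lemma A.1 gives $0<\mu<p/2$ for $\theta<1$, and $d\to\infty$ as $\theta\to0$. Hence $\rho^2$ has a largest zero $\theta_0\in(0,1)$. For $\theta\in[\theta_0,1]$, take $\rho\ge0$ and set

$$A_\theta=\frac{\beta I_1^s}{r},\qquad C_\theta=\frac{2s\rho^p}{rd},\qquad B_\theta=\frac sr\Big(\beta I_1+\frac{p\rho^2}{d}\Big).$$

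Lemma A.1 also gives

$$I_r=A_\theta I_1^r+C_\theta\rho^r.\tag{2.1}$$

Finally, put
$$c_0=\big(r(2s)^sp^{-p}\big)^{2/p}.$$

In the rest of this section we work in the sparse Gaussian regime. The set $T$ is deterministic with $|T|=O(K)$, and $\theta\in[\theta_0,1)$ and $\varepsilon\in(0,1)$ are fixed.

**Proposition 2.2.** *W.h.p., for every $w\in\mathcal N(\Phi)\setminus\{0\}$ there is $\tau>0$ such that*

$$\beta\tau^{-s}\|w_{T^c}\|_1+\frac sd\,\tau^{-p}\|w_T\|_2^2+B_\theta K\tau^r\le(1+\varepsilon)\|w_{T^c}\|_r^r.\tag{2.2}$$

**Proposition 2.3.** *Let $x$ be deterministic and supported on $T$.*

*(a) If $\|x\|_2^2/K\to\rho^2$, then w.h.p. there is $v$ supported on $T^c$ with*
$$\Phi v=\Phi x,\qquad\|v\|_1\ge(I_1-\varepsilon)K,\qquad\|v\|_r^r\le(I_r+\varepsilon)K .$$

*(b) If $\|x\|_2^2/K\to1$, then w.h.p. there is $v$ supported on $T^c$ with $\Phi v=\Phi x$ and $\|v\|_r^r\le(c_0^{-p/2}+\varepsilon)K$.*

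Both propositions are proved in the appendix. Together they give a fixed-support relative of the $\ell_2$ weighted NSP of [1], with the best constants.

**Theorem 2.4.** *W.h.p., every $w\in\mathcal N(\Phi)$ satisfies*

$$C_\theta K^{1-r/2}\|w_T\|_2^r+A_\theta K^{1-r}\|w_{T^c}\|_1^r\le(1+\varepsilon)\|w_{T^c}\|_r^r.\tag{2.3}$$

*If $T\neq\emptyset$ or $\theta=\theta_0$, then w.h.p. some null vector violates (2.3) when $1+\varepsilon$ is replaced by $1-\varepsilon$.*

**Proof.** Split $B_\theta$ into its two summands. The left side of (2.2) becomes
$$\frac\beta r\Big(r\tau^{-s}\|w_{T^c}\|_1+sI_1K\tau^r\Big)+\frac{2s}{rd}\Big(\frac r2\tau^{-p}\|w_T\|_2^2+\frac p2\rho^2K\tau^r\Big).$$
The weighted AM–GM inequality in each bracket gives (2.3). For sharpness, take $x$ supported on $T$ with $\|x\|_2^2=\rho^2K$. Put $w=v-x$, with $v$ from Proposition 2.3(a) for a sufficiently small tolerance, and use (2.1). $\square$

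**Corollary 2.5.** *In the sparse Gaussian regime,*
$$K^{r-1}\min_{w\in\mathcal N(\Phi)\setminus\{0\}}\frac{\|w\|_r^r}{\|w\|_1^r}\longrightarrow A_{\theta_0}\quad\text{in probability}.$$
*If $0\le\alpha\le(1-\varepsilon)A_{\theta_0}K^{1-r}$, then w.h.p. (1.1) has a minimizer for every $x$. If $\alpha\ge(1+\varepsilon)A_{\theta_0}K^{1-r}$, then w.h.p. it is unbounded below for every $x$.*

**Proof.** Apply Theorem 2.4 with $T=\emptyset$ and $\theta=\theta_0$. For fixed $x$, the difference $F_\alpha(x+w)-F_\alpha(w)$ is bounded in $w$, and $F_\alpha$ is homogeneous of degree $r$. So the objective is coercive on the feasible set in the first case and unbounded below in the second. $\square$

**Remark 2.6.** The order $K^{1-r}$ is known from the Gelfand widths of $\ell_r$-balls [7]. Corollary 2.5 supplies the exact constant for Gaussian null spaces.

## 3 The Optimal Weight

For $\theta\in[\theta_0,1]$, put $\nu(\theta)=\rho/I_1$ and $\chi(\theta)=I_r/I_1^r$. Test (2.3), with parameter $\theta'$, on the extremal null vectors with parameter $\theta$, and let $\varepsilon\to0$. This gives the deterministic inequality

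$$\chi(\theta)\ge A_{\theta'}+C_{\theta'}\,\nu(\theta)^r,\qquad\text{with equality if }\theta'=\theta.\tag{3.1}$$

By continuity it holds for all $\theta,\theta'\in[\theta_0,1]$.

**Proposition 3.1.** *The equation*

$$\chi(\theta)\,\nu(\theta)^{2s}=1\tag{3.2}$$

*has a solution $\theta_*\in(\theta_0,1)$. The number $c_*=\nu(\theta_*)^2$ is the same for all solutions, and $0<c_*<\min\{1/4,c_0\}$.*

**Proof.** By (3.1),
$$\nu(\theta')\le\nu(\theta)\quad\Longrightarrow\quad\chi(\theta')\le\chi(\theta).\tag{3.3}$$
So the left side of (3.2) is a strictly increasing function of $\nu(\theta)$. It vanishes at $\theta_0$. At $\theta=1$ we have $\nu=1/2$, and its logarithm is
$$p\log p+\log\frac{1+r}{2r}-s\log4\ \ge\ s+\frac s2-s\log4>0 .$$
This gives existence, uniqueness of $c_*$, and $0<c_*<1/4$.

Next, (3.1) with $\theta'=1$ and the inequality $s^{-s}\le1+r$ give
$$c_*^{-p/2}=\frac{\chi(\theta_*)}{\nu(\theta_*)^r}>2^rA_1+C_1=2^r\chi(1)=\frac{p^p(1+r)}{2^sr}\ge c_0^{-p/2}.\qquad\square$$

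Define
$$a_*=c_*^sA_{\theta_*}=\frac{\beta I_1}{rI_r}\bigg|_{\theta=\theta_*}.$$
By (2.1), $0<a_*<1$. The next proof shows that $a_*$ is also independent of the chosen solution.

**Theorem 3.2.** *Let $k\to\infty$, $n/k\to\infty$ and $m/(2k\log(n/k))\to c\in(0,\infty)$. Let $\Phi$ have independent $N(0,1/m)$ entries, and let $x$ be a deterministic flat $k$-sparse signal.*

*(i) If $c>c_*$ and $\alpha/k^{1-r}\to a_*$, then w.h.p. $x$ is the unique global minimizer of (1.1).*

*(ii) If $c<c_*$, then w.h.p. there is a single feasible $v$ with $F_\alpha(v)<F_\alpha(x)$ for all $\alpha\ge0$.*

*(iii) For every $a\in[0,\infty]\setminus\{a_*\}$ there is $c(a)>c_*$ with the following property. If $\alpha\ge0$, $\alpha/k^{1-r}\to a$ and $c<c(a)$, then w.h.p. $x$ is not a global minimizer. One may take $c(0)=c_0$, which covers all weights in $[0,1]$.*

**Proof.** By homogeneity, assume that the nonzero entries of $x$ are $\pm1$. Let $T=\operatorname{supp}x$, and note that $K/k\to c$.

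(i) Take $\theta=\theta_*$ and $a=a_*$. For a nonzero null vector $w$, put
$$V=\|w_{T^c}\|_1/k,\qquad Q=\|w_T\|_2^2/k .$$
Fix $\vartheta\in(1,c/c_*)$. Replacing $(K,\tau)$ by $(c_*k,\vartheta\tau)$ divides each term on the left of (2.2) by at least $\vartheta^s$. Choose $\varepsilon$ with $1+\varepsilon<\vartheta^s$, and rename $c_*I_1\vartheta\tau$ as $\tau$. Since $\rho^2=c_*I_1^2$ and $c_*^sI_r=I_1^r$, inequality (2.2) yields, for a fixed $\varepsilon_0>0$,

$$\frac{\|w_{T^c}\|_r^r}k\ge(1+\varepsilon_0)E,\qquad E:=a\big(r\tau^{-s}V+s\tau^r\big)+(1-a)\Big(\frac r2\tau^{-p}Q+\frac p2\tau^r\Big).\tag{3.4}$$

We check the hypothesis of Lemma A.2. Put $\sigma_*=d^{1/p}/(c_*I_1)$. By (2.1), $(1-a)r=2s\sigma_*^{-p}$. Lemma A.1(b) and $c_*<1/4$ give
$$ar\sigma_*^s=\beta d^{s/p}\le p-\frac{2s\rho}{d^{1/p}}=p-\frac{2s}{\sigma_*\sqrt{c_*}}\le p-\frac{4s}{\sigma_*}.$$

Apply Lemma A.2 to $t_i=|x_i+w_i|$, $i\in T$, and let $M$ be their mean. We obtain
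$$\frac{F_\alpha(x+w)-F_\alpha(x)}k\ge\varepsilon_0E-|\alpha k^{-s}-a|\,\big|(M+V)^r-1\big| .$$
Here $|(M+V)^r-1|\le V^r+Q^{r/2}$, while AM–GM gives $E\ge aV^r+(1-a)Q^{r/2}$. For large $k$, the right side is therefore positive for all $w\ne0$ simultaneously.

(ii) For $\theta\in(\theta_0,1)$, apply Proposition 2.3(a) to $\sqrt c\,\rho x$ and rescale. For any fixed $\varepsilon>0$, w.h.p. there is a feasible $v$ with

$$\frac{\|v\|_1}k\ge S-\varepsilon,\qquad\frac{\|v\|_r^r}k\le Y+\varepsilon,\qquad\text{where }S=\frac{\sqrt c}{\nu(\theta)},\quad Y=c^s\chi(\theta)S^r.\tag{3.5}$$

Choose $\theta$ with $\nu(\theta)$ slightly below $\sqrt c$. Then $S>1$, and (3.3) gives $Y\le(c/c_*)^sS^r<1$. For small $\varepsilon$ we get $\|v\|_1>\|x\|_1$ and $\|v\|_r^r<\|x\|_r^r$, as required.

(iii) The function $\nu^2-c_*$ is real analytic on $(\theta_0,1)$ and takes both signs. Choose $\theta_*$ to be a zero at which it changes sign. By (3.3), this zero solves (3.2).

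First take $c=c_*$ and put $a_\theta=c_*^sA_\theta$. By (3.1),
$$Y=a_\theta S^r+c_*^{p/2}C_\theta,\qquad a_\theta+c_*^{p/2}C_\theta\le1 .$$
For finite $a$ it follows that
$$Y-aS^r-(1-a)\le(a_\theta-a)(S^r-1).$$
As $\theta\to\theta_*$ we have $a_\theta\to a_*\ne a$, and $S-1$ can be given either sign. So the left side is negative for some $\theta$. It stays negative for $c$ near $c_*$, and (3.5) then gives failure. Smaller values of $c$ are covered by (ii).

For $a=\infty$, any $\theta$ with $S>1$ works. For $a=0$ and $c<c_0$, Proposition 2.3(b) gives a feasible $v$ with
$$F_\alpha(v)\le\big((c/c_0)^{p/2}+\varepsilon\big)k,$$
while $F_\alpha(x)=(1-o(1))k$.

Finally, (i) was proved for every solution of (3.2). Together with (iii), this shows that all solutions give the same $a_*$. $\square$

**Remark 3.3.** Compared with any weight in $[0,1]$, the optimal weight divides the required number of measurements by at least $c_0/c_*>\max\{1,4c_0\}$, and $c_0\to1$ as $r\to1$. The following rounded numerical values illustrate this. They are not used in the proofs.

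| $r$ | $c_0$ | $c_*$ | $a_*$ | $A_{\theta_0}$ |
|---|---|---|---|---|
| 0.50 | 0.176 | 0.140 | 0.85 | 2.58 |
| 0.80 | 0.353 | 0.195 | 0.92 | 1.35 |
| 0.95 | 0.661 | 0.220 | 0.98 | 1.07 |

**Remark 3.4.** Theorem 3.2 compares weights at a fixed $r$ and makes no claim about algorithms.

Some restriction on the magnitudes is necessary. Replace one entry of $x$ by $H\gg k$, and use Proposition 2.3(b) to represent the other $k-1$ entries. For $\alpha=O(k^{1-r})$, the subtracted term decreases by at most $\alpha rH^{-s}k=o(k)$. Recovery of this signal therefore fails w.h.p. whenever $c<c_0$.

## Appendix A. Lemmas and Deferred Proofs

For the parameters of Definition 2.1, set
$$f(z)=z^r-\beta z,\qquad\omega(z)=\tfrac12(pz^{-s}-\beta),\qquad\bar\lambda=\omega(1)=s\mu .$$
For $D>0$, write $\zeta=(sD)^{1/p}$ and
$$W_1(D)=\omega(\zeta)^2,\qquad W_0(D)=\bar\lambda\,(\bar\lambda-s+1/D),\qquad W=\min\{W_0,W_1\}.$$

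**Lemma A.1.** *(a) For $\theta\in(0,1)$ we have $0<\mu<p/2$. Moreover, $W=W_1$ for $\zeta\le\theta$ and $W=W_0$ for $\zeta\ge\theta$.*

*For $\theta\in[\theta_0,1)$ the following also hold.*

*(b) $\omega(d^{1/p})\ge s\rho/d$, and $0\le W(D)\le(sD)^{-2s/p}$ on $(0,d/s]$.*

*(c) $\int_0^{d/s}W(D)\,\mathrm dD=B_\theta$, and (2.1) holds.*

*(d) There is a continuous nondecreasing function $\Lambda$ with $0<\Lambda(z)\le z^r$ and $\Lambda(z)\sim pz^r/2$ as $z\to0$, such that*

$$\frac{\Lambda(z)\,(f(z)-\Lambda(z))}{z^2}+\frac{\Lambda(z)}D\ge W(D)\qquad(z,D>0).\tag{A.1}$$

**Proof.** (a) Strict convexity of $y^{p/s}$ shows that the denominator of $\mu$ is positive. In the variable $y=\zeta^{-s}$,
$$\Delta(y):=W_0-W_1=\bar\lambda\,(sy^{p/s}-py+1)-\tfrac14p^2(y-1)^2 .$$
This function has a double zero at $1$ and, by the choice of $\mu$, a zero at $\theta^{-s}$. Since $p/s>2$, we have $\Delta'''>0$. Hence $\Delta$ has no further zeros, counted with multiplicity, and has the sign of $(y-1)^2(y-\theta^{-s})$. In particular $\Delta''(1)=p\mu-p^2/2<0$.

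(b) The function $W_0$ is strictly decreasing, with $W_0(d/s)=(s\rho/d)^2$. Thus $\omega^2\ge W_0>0$ for $1\le\zeta<d^{1/p}$. As $\omega(1)>0$, we get $\omega\ge\sqrt{W_0}$ up to $\zeta=d^{1/p}$. Both claims follow, since $\omega(\zeta)\le\zeta^{-s}$.

(c) On $(0,\theta^p/s]$ we have $(DW)'=\omega^2-s\zeta^{-s}\omega$. Therefore
$$(\zeta^{-s}-\beta)\omega=(DW)'+W,\qquad rW=s\beta\omega+p\,(DW)'.$$
The integrals of $\omega$ and $\zeta^{-s}\omega$ over this interval, with respect to $D$, are $I_1-u_0$ and $I_r-u_0$.

On $[\theta^p/s,d/s]$, the definition of $d$ gives $\int W=\bar\lambda u_0$, and $DW$ changes by $(\bar\lambda-s)u_0$. Also $DW\to0$ at $0$, and $DW=s\rho^2/d$ at $d/s$. Adding the two intervals and using $2\bar\lambda=p-\beta$, we find
$$I_r-\beta I_1=\frac{s\rho^2}d+\int_0^{d/s}W,\qquad r\int_0^{d/s}W=s\beta I_1+\frac{ps\rho^2}d .$$
These identities give (c).

(d) By (a), $\beta>rp$. So the strictly concave function $z\omega(z)$ has negative derivative at $1$. It therefore takes the value $\bar\lambda$ also at some $z'\in(0,1)$, and it increases on $(0,z']$. Put $\Lambda(z)=z\omega(z)$ for $z\le z'$ and $\Lambda(z)=\bar\lambda$ for $z\ge z'$.

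For $z\ge z'$, the $z$-derivative of the left side of (A.1) is $2\bar\lambda(\bar\lambda-z\omega(z))/z^3$. The minimum on this range is at $z=1$ and equals $W_0(D)$.

For $z\le z'$, the derivative is $s\Lambda'(z)(\zeta^{-p}-z^{-p})$. If $\zeta\le z'$, the minimum on this range is at $z=\zeta$ and equals $W_1(D)$. Otherwise it is at $z'$, which has already been treated. $\square$

**Lemma A.2.** *Let $0<a<1$ and $\sigma_*>0$ satisfy*
$$(1-a)r=2s\sigma_*^{-p},\qquad\gamma:=ar\sigma_*^s\le p-4s/\sigma_* .$$
*Let $M$ and $P$ be the means of $t_i$ and $t_i^r$, for finitely many $t_i\ge0$. Let $Q$ be at least the mean of $(1-t_i)^2$, and let $V\ge0$ and $\tau>0$. With $E$ as in (3.4),*
$$P+E-a(M+V)^r\ge1-a .$$

**Proof.** Put $\sigma=\sigma_*\tau$, $\phi(Q)=\frac r2\tau^{-p}Q+\frac p2\tau^r$ and $H=P+(1-a)(\phi(Q)-1)$. It suffices to show $H\ge aU(\tau)$, where
$$U(\tau)=\sup_{V\ge0}\big[(M+V)^r-r\tau^{-s}V-s\tau^r\big]=\begin{cases}M^r-s\tau^r,&\tau\le M,\\ r\tau^{-s}M,&\tau\ge M.\end{cases}$$
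The function $U$ is convex, with $U(0)=M^r$. The tangent to $t^r$ at $X$ gives

$$U(\tau)\le rX^{-s}M+s(X^r-\tau^r)\qquad(X\ge\tau).\tag{A.2}$$

For $y\ge0$ we have $\phi(y^2)=\frac r2\tau^{-p}(y-\tau)^2+r\tau^{-s}y+s\tau^r$. Hence

$$(1-a)\big(\phi(y^2)-y^r\big)\ge s\sigma^{-p}(y-\tau)^2.\tag{A.3}$$

Put $g(z)=pz^{-s}-2sz^{-p}$. Convexity of $t^{-s}$ gives $t^r\ge pz^{-s}t-sz^{-p}t^2$, and so

$$P+sz^{-p}Q\ge sz^{-p}+g(z)M\qquad(z>0).\tag{A.4}$$

Taking $z=\sigma$ and $y=1$, and using the bound on $\gamma$, we obtain

$$H\ge g(\sigma)M+s\sigma^{-p}(1-\tau)^2,\qquad ar\tau^{-s}-g(\sigma)\le2s\sigma^{-p}(1-2\tau).\tag{A.5}$$

If $g(\sigma)\ge ar\tau^{-s}$, then (A.2) with $X=\tau$ finishes the proof. Assume the contrary, which forces $\tau<1/2$.

*Case 1: $\sigma\ge1$.* Then $1/\sigma_*\le\tau<1/2$. We claim that
$$(1-\tau)^sg(\sigma_*\tau)\ge ar .$$
The logarithm of the left side is concave in $\log\tau$, so it suffices to check the two endpoints. At $\tau=1/2$ the claim is the bound on $\gamma$. At $\tau=1/\sigma_*$ we have $g(1)=r$ and $\gamma\le p-4s\tau\le2(1-\tau)$. Thus
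$$\frac1a=1+\frac{2s\tau}\gamma\ge1+\frac{s\tau}{1-\tau}\ge(1-\tau)^{-s},$$
which proves the claim.

Define $X$ by $arX^{-s}=g(\sigma)$. Then $\tau<X\le1-\tau$. The trapezoid bound for a convex integrand and (A.5) give
$$as(X^r-\tau^r)=\int_{g(\sigma)}^{ar\tau^{-s}}\Big(\frac{ar}z\Big)^{1/s}\mathrm dz\le\frac{X+\tau}2\big(ar\tau^{-s}-g(\sigma)\big)\le s\sigma^{-p}(1-2\tau).$$
Now (A.2) and (A.5) yield $aU(\tau)\le H$.

*Case 2: $\sigma<1$.* Put $y=1-M$, so that $Q\ge y^2$. By (A.4) with $z=1$,
$$H\ge s+rM+s(\sigma^{-p}-1)y^2+(1-a)\big(\tfrac p2\tau^r-1\big).$$
If $M\ge1$, this is at least $a(s+rM)\ge aM^r\ge aU(\tau)$.

If $M<1$, use (A.3) and $y^r\ge ry+sy^2$ to get
$$H\ge a(1-ry-sy^2)+s(y-\tau)^2\ge a(1-ry-2s\tau y).$$
On the other hand, $U(0)\le s+rM$ and $U(1/2)\le r2^sM\le M$. By convexity,
$$U(\tau)\le(1-2\tau)(s+rM)+2\tau M=1-ry-2s\tau y.\qquad\square$$

**Lemma A.3.** *Work in the sparse Gaussian regime with $T$ deterministic and $|T|=O(K)$. Fix $\delta\in(0,1)$ and $J\in\mathbb N$. W.h.p. the following hold.*

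*(a) $\|\Phi u\|_2\le3\|u\|_2$ whenever $|\operatorname{supp}u\setminus T|\le K$.*

*(b) Take any disjoint $T_0,\dots,T_J\subseteq T^c$ of size $\delta K$, and any unit vectors $h_0$ supported on $T\cup T_0$ and $h_i$ supported on $T_i$ for $i\ge1$. Write $\Phi h_i=\xi_i+\eta_i$, where $\xi_i$ is the orthogonal projection onto the span of $\Phi h_0,\dots,\Phi h_{i-1}$. Then the nonnegative numbers*
$$\kappa_i=\|\xi_i\|_2^2+\|\eta_i\|_2^2-1-\log\|\eta_i\|_2^2$$
*satisfy $\sum_{i=0}^j\kappa_i\le(j+2)\delta$ for $0\le j\le J$.*

**Proof.** For fixed $t>0$ we have $\log\binom n{tK}\le tm/2+o(m)$. Part (a) follows from the Gaussian tail bound for the largest singular value and a union bound.

For fixed vectors $h_i$, the variables $m\|\xi_i\|_2^2\sim\chi^2_i$ and $m\|\eta_i\|_2^2\sim\chi^2_{m-i}$ are independent. The gamma integral and Stirling's formula give $\mathbb E\,e^{tm\kappa_i/2}=e^{o(m)}$ for each fixed $t\in(0,1)$. Hence
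$$\mathbb P\Big(\sum_{i\le j}\kappa_i>(j+\tfrac32)\delta\Big)\le\exp\big(-t(j+\tfrac32)\delta m/2+o(m)\big).$$
There are at most $\exp((j+1)\delta m/2+o(m))$ choices of $T_0,\dots,T_j$. Nets of fixed mesh on the corresponding spheres have $e^{O(K)}=e^{o(m)}$ points. Taking $t$ near $1$ gives the bound $(j+\frac32)\delta$ at all net points.

Finally, $\sum_{i\le j}\kappa_i=\operatorname{tr}G-\log\det G-(j+1)$, where $G$ is the Gram matrix of $\Phi h_0,\dots,\Phi h_j$. This function is continuous on the positive definite cone and has compact sublevel sets. By (a), a sufficiently fine mesh extends the bound to all unit vectors, with a loss of at most $\delta/2$. $\square$

**Proof of Proposition 2.2.** Below, $C$ denotes constants depending only on $r$ and $\theta$. We use small constants $\delta,\varepsilon_1>0$ and a large integer $J$, and work on the event of Lemma A.3.

Almost surely no nonzero null vector is supported on $T$. So normalize $\|w_{T^c}\|_r^r=K$, and put $V=\|w_{T^c}\|_1/K$ and $Q=\|w_T\|_2^2/K$. Split $T^c$ into blocks $T_0,T_1,\dots$ of size $\delta K$, in order of decreasing $|w_i|$. The numbers $v_i=\|w_{T_i}\|_2/\sqrt{\delta K}$ are nonincreasing, and

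$$\delta\sum_{i\ge1}v_i^r\le1,\qquad V\le\delta\sum_{i\ge0}v_i,\qquad\delta\sum_{i>J}v_i\le(J\delta)^{-s/r}.\tag{A.6}$$

Let $h_0,h_1,\dots$ be the normalized restrictions of $w$ to $T\cup T_0,T_1,\dots$, and put $R_j=K^{-1/2}\Phi w_{T\cup T_0\cup\dots\cup T_j}$. Since $\kappa_0\le2\delta$ and $\Phi w=0$,

$$\|R_0\|_2^2\ge(1-C\sqrt\delta)(Q+\delta v_0^2),\qquad\|R_J\|_2\le3\delta^{-1/2}(J\delta)^{-s/r}.\tag{A.7}$$

We assume $v_J>0$. Otherwise we stop at the last nonzero block, where the residual and the tail vanish.

For $\tau>0$ define
$$\lambda_i=\tau^r\Lambda(v_i/\tau),\qquad D_J=\varepsilon_1,\qquad D_{i-1}=D_i+\delta v_i^2/\lambda_i\quad(1\le i\le J).$$
As a function of $\tau$, $D_0$ is continuous, at least $\varepsilon_1$, and bounded as $\tau\to\infty$. We may therefore fix $\tau$ with $D_0=\tau^pd/s$. In particular $\tau^p\ge s\varepsilon_1/d$.

We claim that

$$\frac{\|R_{i-1}\|_2^2}{D_{i-1}}-\frac{\|R_i\|_2^2}{D_i}+\lambda_i\log\frac{D_{i-1}}{D_i}\le\lambda_i\kappa_i.\tag{A.8}$$

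Indeed, $\|R_i\|_2^2=\|R_{i-1}+\sqrt\delta v_i\xi_i\|_2^2+\delta v_i^2\|\eta_i\|_2^2$, and Cauchy–Schwarz gives
$$\frac{\|R_{i-1}\|_2^2}{D_{i-1}}\le\frac{\|R_{i-1}+\sqrt\delta v_i\xi_i\|_2^2}{D_i}+\lambda_i\|\xi_i\|_2^2 .$$
What remains of (A.8) is $\log y\le y-1$ with $y=\|\eta_i\|_2^2D_{i-1}/D_i$.

The $\lambda_i$ are nonincreasing, so Lemma A.3 and summation by parts give
$$\sum_{i=1}^J\lambda_i\kappa_i\le\delta\sum_{i=1}^J\lambda_i+2\delta\lambda_1 .$$
Integrating (A.1) at $z=v_i/\tau$ gives
$$\delta\big(v_i^r-\beta\tau^{-s}v_i-\lambda_i\big)+\lambda_i\log\frac{D_{i-1}}{D_i}\ge\tau^r\int_{D_i/\tau^p}^{D_{i-1}/\tau^p}W .$$
Sum these inequalities and (A.8) over $i$, and use (A.6). We get

$$1\ge\beta\tau^{-s}\delta\sum_{i=1}^Jv_i+\frac{\|R_0\|_2^2}{D_0}+\tau^r\int_{\varepsilon_1/\tau^p}^{d/s}W-\frac{\|R_J\|_2^2}{\varepsilon_1}-2\delta\lambda_1.\tag{A.9}$$

We now bound the errors.

- By Lemma A.1(b) and (c), the integral term is at least $B_\theta\tau^r-C\varepsilon_1^{r/p}$.
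- Since $\lambda_1\le v_1^r$ and $\delta v_1^p\le D_0$, we have $\delta\lambda_1\le C\delta^{2s/p}\tau^r$.
- The block $T_0$ contributes $\beta\tau^{-s}\delta v_0\le\delta v_0^2/(2D_0)+C\delta\tau^r$.

With (A.6) and (A.7), inequality (A.9) becomes
$$1+C\varepsilon_1^{r/p}+e_J\ge\beta\tau^{-s}V+(1-C\sqrt\delta)\frac sd\tau^{-p}Q+\big(B_\theta-C\delta^{2s/p}\big)\tau^r .$$
Here $e_J\to0$ as $J\to\infty$, uniformly in $w$, for fixed $\delta$ and $\varepsilon_1$. Choosing $\delta$ and $\varepsilon_1$ small, and then $J$ large, proves (2.2). $\square$

**Proof of Proposition 2.3.** Divide the columns outside $T$ into sections of $N=\lfloor n/m\rfloor$ columns. We build $v$ in stages, using fresh sections each time, and track the residual $R=K^{-1/2}\Phi(x-v)$. In total we use $O(K\log L)$ sections and $2m$ further columns, which is $o(n)$ columns. We begin with (a).

*Step 1: the flat block.* Condition on $\Phi x$. Up to an error of norm $o(1)$, we may assume that the initial residual has $\|R\|_2=\rho$. Put
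$$\psi(y)=\mu y\big(1-(1-\mu)y\big),$$
so that $\rho^2=\psi(d)$. We choose one column, with coefficient $1$, from each of $u_0K$ sections. We show that w.h.p. some choice leaves a residual of squared norm at most $\psi(\theta^p)+o(1)$.

Fix one choice. For a set $\mathcal A$ of $uK$ of these sections, let $G_{\mathcal A}$ be $K^{-1/2}$ times the sum of its chosen columns. Put $y=d-u/\mu\in[\theta^p,d]$. Let $\varphi_t$ be the density of $N(0,tI_m/m)$, and define
$$\ell_{\mathcal A}=\frac{\varphi_{\mu y}(R-G_{\mathcal A})}{\varphi_{\mu d}(R)} .$$
Write $\ell$ for this quantity when $\mathcal A$ is the full set. Gaussian convolution shows that $\mathbb E\ell=1$, and that $\ell_{\mathcal A}$ is the conditional expectation of $\ell$ given the chosen columns in $\mathcal A$.

Under the law with density $\ell$, the vector $R-G_{\mathcal A}$ is Gaussian with mean $(y/d)R$ and covariance $(uy/d)I_m/m$. Its expected squared norm is $\psi(y)$. Fix $\varepsilon_1>0$, and let $\Omega$ be the event that
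$$\big|\,\|R-G_{\mathcal A}\|_2^2-\psi(y)\big|\le\varepsilon_1\mu\theta^p\quad\text{for every }\mathcal A .$$
There are only $2^{u_0K}=e^{o(m)}$ sets $\mathcal A$, so concentration gives $\mathbb E[\ell1_\Omega]\to1$. On $\Omega$,
$$\frac2m\log\ell_{\mathcal A}\le u+(y-\log y)-(d-\log d)+\varepsilon_1\le u+\varepsilon_1 .$$
The last step uses convexity of $y-\log y$ and the definition of $d$. Thus $\ell_{\mathcal A}\le N^{|\mathcal A|}e^{\varepsilon_1m}$ on $\Omega$ for large $m$.

Let $Z$ be the average of $\ell1_\Omega$ over all choices. Two choices that agree exactly on $\mathcal A$ have a product moment of at most $\mathbb E[\ell1_\Omega\ell_{\mathcal A}]\le N^{|\mathcal A|}e^{\varepsilon_1m}$. Such pairs form a fraction at most $N^{-|\mathcal A|}$ of all pairs. Hence $\mathbb EZ^2\le2^{u_0K}e^{\varepsilon_1m}$, and $\mathbb P(Z>0)\ge e^{-2\varepsilon_1m}$ for large $m$.

The least residual norm over all choices is a $\sqrt{u_0/m}$-Lipschitz function of standard Gaussian variables. By concentration it is therefore w.h.p. at most $\sqrt{\psi(\theta^p)}+O(\sqrt{\varepsilon_1})$. Since $\varepsilon_1$ is arbitrary, Step 1 is complete.

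*Step 2: a greedy move.* Suppose $\|R\|_2\le\varrho$ and $2\delta z\le\varrho$. In each of $\delta K$ fresh sections, pick the column with the largest component in the direction of $R$ (any direction if $R=0$). Give it the coefficient $z$.

The sum of these components has mean $(\delta+o(1))\sqrt K$ and is $\sqrt{\delta K/m}$-Lipschitz. The orthogonal components remain independent Gaussians. So for fixed $\delta$, $z/\varrho$ and $\varepsilon_1>0$, the new residual $R'$ satisfies

$$\|R'\|_2^2\le(1+\varepsilon_1)\big[(\varrho-\delta z)^2+\delta z^2\big]\tag{A.10}$$

with failure probability exponentially small in $m$. Up to $O(\delta^2)$ and the factor $1+\varepsilon_1$, this is an Euler step for

$$\frac{\mathrm d}{\mathrm du}\varrho^2=-2z\varrho+z^2.\tag{A.11}$$

*Step 3: the tail.* Define $z(u)$ and $\varrho(u)$ for $u\ge0$ by
$$u=\frac ps\int_{z}^{\theta}\omega(t)\,t^{-r}\,\mathrm dt,\qquad\varrho=\frac{z^p\,\omega(z)}s .$$
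Differentiation verifies (A.11). Lemma A.1(a) gives $\varrho(0)^2=\psi(\theta^p)$. Also $\varrho>0$, $\varrho(u)\to0$ as $u\to\infty$, and
$$\int_0^\infty z\,\mathrm du=I_1-u_0,\qquad\int_0^\infty z^r\,\mathrm du=I_r-u_0 .$$

Fix a large $u_1$, then a small $\delta$, then a small $\varepsilon_1$. Follow this profile on $[0,u_1]$ by greedy moves. Since $\varrho$ is bounded away from zero there, the Euler scheme converges. W.h.p. the residual then has norm at most $2\varrho(u_1)$, while $\|v\|_1/K$ and $\|v\|_r^r/K$ are as close to $I_1$ and $I_r$ as we wish.

*Step 4: exact feasibility.* Continue with (A.10), taking $\delta=1$ and $z=\varrho/2$. Each move multiplies the residual bound by at most $3/4$, so these moves add only $O(\varrho(u_1)^r)K$ to $\|v\|_r^r$. After $O(\log L)$ moves we have $\|R\|_2^r=o(L^{-p/2})$. All these moves succeed w.h.p., since $L\le m$.

W.h.p., $2m$ fresh columns form a matrix with smallest singular value at least $1/3$. They represent $\sqrt K R$ exactly, with coefficients of Euclidean norm at most $3\sqrt K\|R\|_2$. By Hölder's inequality this adds at most
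$$(2m)^{p/2}\big(3\sqrt K\|R\|_2\big)^r=o(K)$$
to $\|v\|_r^r$. The added entries only increase $\|v\|_1$. This proves (a).

For (b), omit Step 1 and use the solution
$$\varrho(u)=e^{-2su/p^2},\qquad z(u)=\frac{2s}p\,\varrho(u)$$
of (A.11). It satisfies $\int_0^\infty z^r\,\mathrm du=p^p(2s)^{-s}/r=c_0^{-p/2}$. $\square$
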